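# Graph Partitioning using Flow Tournaments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Khandekar, Rao and Vazirani proved that, given a weighted undirected graph and $\alpha>0$, $O(\log^2 n)$ max-flow computations suffice to find, with high probability, either a cut of expansion at most $\alpha$ or an expander that can be embedded in the graph with congestion $O((\log^2 n)/\alpha)$. We give a proof that uses only the max-flow min-cut theorem and linearity of expectation. Vertices copy labels from one another along flows until one label is left, and the average of the routes by which it spreads is the embedding. A known max-flow algorithm gives the original running time of $\tilde O(m+n^{3/2})$.

Our expander is fixed in advance, and its embedding is proved to exist without being written down. With $O(\log^3 n)$ max-flow computations and a matrix Chernoff bound, we also obtain an explicit expander embedding with congestion $O((\log n)/\alpha)$.

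**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** sparsest cut, maximum flow, expander embedding, voter model

## 1. INTRODUCTION

The sparsest cut problem asks for a set of at most half the vertices of a graph with the least outgoing edge weight per vertex. It is the basic step of many divide-and-conquer algorithms. The difficulty in approximating it is to show that when an algorithm finds no sparse cut, no much sparser cut exists.

A standard way to show this is to route a well-connected graph through the input graph. Leighton and Rao [13] route the complete graph and obtain an $O(\log n)$ approximation. Arora, Rao and Vazirani [3] allow any expander and obtain $O(\sqrt{\log n})$. Khandekar, Rao and Vazirani [11] discovered that $O(\log^2 n)$ single commodity flows are enough to embed an expander, at the price of an $O(\log^2 n)$ factor.

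Their method, now called the cut-matching game, builds the expander one matching at a time. A potential function measures how well a random walk along the matchings mixes. The distributions of the walk are projected onto a random line and split at the median. Concentration of measure shows that any matching across this split lowers the potential, and in the end mixing implies expansion. This is the simplest earlier proof we know; see [6] for an exposition.

Later work obtains better bounds with more machinery. An entropy potential needs only $O(\log n)$ matchings, if one can find sparse balanced cuts in the graph under construction [10]. Matrix potentials give an $O(\log n)$ approximation [2, 14], and Spalding-Jamieson [18] gains a further factor of $\log\log n$ from a sharper projection lemma. With more flows, Sherman [16] approaches the bound of [3]; see also Kolmogorov [12]. Vaughn [21] combines entropy and matrix potentials in a modified game of $O(\log n)$ rounds.

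Here we prove the theorem of [11] without the cut-matching game. The proof has no mixing analysis, no random projection, no concentration inequality and no linear algebra.

The idea is easiest to see when $n$ is a power of two and every flow is a perfect matching. Start with $n$ singleton clusters, each its own root. Divide the clusters into two equal teams, and use one flow to match the vertices of one team to those of the other. A fair coin picks the winning team. Each losing vertex forgets its old cluster and joins that of its partner, reaching the new root by way of the partner. A route already in use is now discarded with probability $1/2$, and is otherwise used twice as often. *Its expected usage does not change.* After $\log_2 n$ rounds all vertices have routes to one root, and the expected load on each edge is only that of $\log_2 n$ flows. Any two vertices can now be joined through the root.

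The algorithm of [11] also computes the flows that embed its expander, although the theorem asks only for the expander. Our embedding is an average over all outcomes of the coins, and we do not list it. This suffices for the theorem and for approximating the sparsest cut. Section 4 produces an explicit embedding using a factor of $O(\log n)$ more flows. Figure 1 compares the proofs. Our contribution is the argument; the approximation ratios it yields were already known.

| Proof | Congestion $\times\,\alpha$ | Max-flows | Explicit embedding | Analysis |
|---|---|---|---|---|
| Khandekar–Rao–Vazirani [11] | $\log^2 n$ | $\log^2 n$ | yes | mixing potential, projection |
| Orecchia et al. [14] | $\log n$ | $\log^2 n$ | yes | matrix potential, projection |
| Spalding-Jamieson [18] | $\frac{\log n}{\log\log n}$ | $\frac{\log^2 n}{\log\log n}$ | yes | matrix potential, sharper projection |
| Theorem 2.2 | $\log n$ | $\log^2 n$ | no | linearity of expectation |
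| Theorem 4.1 | $\log n$ | $\log^3 n$ | yes | the same, and matrix Chernoff |

**Figure 1:** Finding a cut of expansion at most $\alpha$ or embedding an expander. Constant factors are omitted. The second and third rows are quoted for constant success probability.

### 1.1 Related ideas

Our flow-or-cut step is that of [11], with unequal sides weighted as by Andersen and Lang [1]. Copying labels at random is the voter model [7, 9], and the cancellation in Lemma 3.1 is the classical reason that a symmetric voter model preserves its mean. Dividing clusters by successive bits of their names appears in the network decomposition of Rozhoň and Ghaffari [15]. Routing through a random intermediate vertex goes back to Valiant and Brebner [20]. We have not seen these ideas combined to analyze sparsest cut.

## 2. THE SPARSEST CUT PROBLEM

Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ vertices, $m\ge1$ edges and weights $w_e\ge0$. We take $V=\{0,\dots,n-1\}$ and put $k=\lceil\log_2 n\rceil$, so every vertex has a $k$-bit name. For $\emptyset\ne S\subsetneq V$, write $w(S,\overline S)$ for the weight of the edges between $S$ and its complement. The *expansion* of this cut is
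$$\phi(S)=\frac{w(S,\overline S)}{\min\{|S|,|\overline S|\}},$$
and $\phi(G)$ is the least expansion of a cut. An *expander* is a graph whose expansion is bounded below by a positive absolute constant.

Given weighted walks in $G$, the *load* of an edge is the total weight of the walks through it, counted with multiplicity. A weighted graph $H$ on $V$ *can be embedded in $G$ with congestion $K$* if each edge of $H$ can be assigned walks between its ends, of total weight equal to its own, so that together they put load at most $Kw_e$ on every edge $e$. In that case $\phi(G)\ge\phi(H)/K$.

Degrees are always weighted. "With high probability" means with probability at least $1-n^{-C}$, for any constant $C$ chosen in advance, and $\tilde O$ hides polylogarithmic factors. Our goal is the following theorem.

**THEOREM 2.1 (Khandekar, Rao and Vazirani [11]).** *There is a randomized algorithm that takes $G$ and $\alpha>0$, makes $O(\log^2 n)$ single commodity max-flow computations, runs in time $\tilde O(m+n^{3/2})$, and with high probability returns*

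- *a cut with $\phi(S)\le\alpha$, or*
- *an expander on $V$ that can be embedded in $G$ with congestion $O((\log^2 n)/\alpha)$.*

We prove it in a form that leaves the choice of expander free.

**THEOREM 2.2.** *With the same resources, a randomized algorithm either returns a cut with $\phi(S)<\alpha$ or asserts:*

$$\text{for all } d,\text{ every graph on } V \text{ with degrees at most } d \text{ can be embedded in } G \text{ with congestion } 8dk/\alpha. \tag{$*$}$$

*The probability that it makes a false assertion is at most $n^{-C}$.*

For a bounded-degree expander the congestion in $(*)$ is $O((\log n)/\alpha)$. The same holds for the complete graph with weights $1/n$, which has expansion at least $1/2$. Thus $(*)$ implies $\phi(G)\ge\alpha/(16k)$, and a search over $\alpha$ approximates the sparsest cut within $O(\log n)$.

## 3. THE ALGORITHM

Flows enter through a procedure CUTORFLOW, described in Section 3.2. It takes a partition of $V$ into nonempty sets $A$ and $B$ and makes one max-flow computation. It returns either a cut with $\phi(S)<\alpha$, or simple paths $p$ between $A$ and $B$ with weights $f_p>0$ such that:

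- **(F1)** the paths with an end at $v$ have total weight $|B|/n$ if $v\in A$, and $|A|/n$ if $v\in B$;
- **(F2)** the load of every edge $e$ is at most $2w_e/\alpha$.

We call these the *flow paths*, and regard them as undirected. The main procedure is as follows.

> **TOURNAMENT:** Give each vertex $v$ the label $\ell(v)=v$. For $t=1,\dots,k$:
>
> 1. Let $A$ be the set of vertices whose label has $t$-th bit $1$, and let $B=V\setminus A$. If either is empty, go to the next round.
> 2. Run CUTORFLOW on $(A,B)$. If it finds a cut, return the cut and stop.
> 3. Let $A$ win with probability $|A|/n$, and let $B$ win otherwise. Each vertex $v$ on the losing side picks one of this round's flow paths with an end at $v$, with probability proportional to its weight, and copies the label at the other end.

We say that the tournament *finishes* if it finds no cut. Labels are only ever copied, so after round $t$ all labels agree in bits $1,\dots,t$. Hence in a finished tournament every vertex has the same label $r$.

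The algorithm runs $\lceil C\log_2 n\rceil$ independent tournaments. If any of them finds a cut, it returns that cut. Otherwise it asserts $(*)$.

### 3.1 Analysis of TOURNAMENT

For the analysis only, we keep a walk $W_v$ in $G$ from each vertex $v$ to the vertex $\ell(v)$. Initially $W_v$ is empty. When $v$ copies the label of $u$ along a path $p$, we replace $W_v$ by $p$ followed by $W_u$. Thus each $W_v$ is a sequence of flow paths, which we call its *pieces*.

The first lemma says that a flow path of weight $f_p$ ends up as a piece $2f_p$ times on average. The second turns this into an embedding. The third supplies an elementary expander to output.

**LEMMA 3.1.** *Fix any set of paths in $G$ and call them marked. When the tournament stops, finished or not, let $X$ be the number of marked pieces in all the walks $W_v$, counted with multiplicity. Let $Y$ be the total weight of the marked flow paths over all rounds. Then $\mathbb E[X]=2\,\mathbb E[Y]$.*

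**LEMMA 3.2.** *If the tournament finishes with probability at least $1/2$, then $(*)$ holds.*

**LEMMA 3.3.** *Let $H_0$ be the multigraph with a unit-weight edge between $v$ and $v+2^j \bmod n$ for each $v\in V$ and $0\le j<k$. Then $H_0$ has degree $2k$ and expansion at least $1$.*

These lemmas give both theorems. If $(*)$ is false, then by Lemma 3.2 each tournament finishes with probability less than $1/2$, so all of them finish with probability at most $n^{-C}$. This is Theorem 2.2. For Theorem 2.1, return $H_0$ in place of the assertion. By Lemma 3.3 it is an expander, and $(*)$ embeds it with congestion $16k^2/\alpha$. The resources are counted in Section 3.3.

**PROOF OF LEMMA 3.1.** Condition on everything that happens before step 3 of some round, and let $x_v$ be the current number of marked pieces of $W_v$. By (F1), the probability that $v$ loses equals the total weight of the flow paths with an end at $v$. So $v$ picks each such path $p$ with probability exactly $f_p$.

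Let $p$ have ends $u$ and $v$, and let $\chi_p$ be $1$ if $p$ is marked and $0$ otherwise. If $v$ picks $p$, then $x_v$ becomes $\chi_p+x_u$. If $u$ picks $p$, then $x_u$ becomes $\chi_p+x_v$. The expected change in $\sum_v x_v$ is therefore
$$\sum_{p}f_p\big[(\chi_p+x_u-x_v)+(\chi_p+x_v-x_u)\big]=2\sum_p f_p\chi_p .$$
A round that does not reach step 3 has no flow paths and changes no walk. Taking expectations and summing over the rounds proves the lemma. □

**PROOF OF LEMMA 3.2.** For an edge $e$, let $X_e$ be the total number of times the final walks $W_v$ traverse $e$. Mark the paths that contain $e$. Lemma 3.1 and (F2) give $\mathbb E[X_e]\le 4kw_e/\alpha$. Since $X_e\ge0$,
$$\mathbb E[X_e\mid\text{the tournament finishes}]\le 8kw_e/\alpha .$$

Let $H$ have degrees at most $d$. In a finished tournament all the walks end at the same vertex, so we may route each edge $uv$ of $H$ along $W_u$ and then backwards along $W_v$. This routes all of $H$, with load at most $dX_e$ on $e$. Now average these routings over the finished outcomes, weighting each by its conditional probability. The average still routes all of $H$, and its load on every edge $e$ is at most $8dkw_e/\alpha$. □

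**PROOF OF LEMMA 3.3.** Each $j$ contributes $2$ to every degree. Fix a cut $S$, and let $g(a)$ be the number of vertices $v$ such that exactly one of $v$ and $v+a \bmod n$ lies in $S$. The cut has weight $\sum_{j<k}g(2^j)$. Since $g(a+b)\le g(a)+g(b)$, writing $a$ in binary shows that this weight is at least $g(a)$ for every $0\le a<n$. The average of these $g(a)$ is $2|S||\overline S|/n\ge\min\{|S|,|\overline S|\}$. □

### 3.2 Finding a Flow or a Cut

The rounding in the next procedure serves only to keep the numbers small when the weights are arbitrary.

> **CUTORFLOW:** Give each edge $e$ of $G$ the capacity
> $$c_e=\min\{n,\ \lfloor 2mw_e/\alpha\rfloor/m\}.$$
> Join a source to every vertex of $A$ by an arc of capacity $|B|/n$, and join every vertex of $B$ to a sink by an arc of capacity $|A|/n$. Compute a maximum flow.
>
> If its value is $|A||B|/n$, cancel its cycles, decompose it into paths, and return these paths without their first and last arcs. Otherwise return the set $S\subseteq V$ on the source side of a minimum cut.

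**LEMMA 3.4.** *CUTORFLOW returns either paths satisfying (F1) and (F2), or a cut with $\phi(S)<\alpha$.*

**PROOF.** A flow of value $|A||B|/n$ saturates every source and sink arc, which gives (F1). Property (F2) holds because $c_e\le 2w_e/\alpha$.

If the value is smaller, the max-flow min-cut theorem gives
$$\frac{|B|}{n}\,|A\setminus S|+c(S,\overline S)+\frac{|A|}{n}\,|B\cap S|<\frac{|A||B|}{n}.$$
Dropping the third term shows that $c(S,\overline S)<|S|$, and dropping the first shows that $c(S,\overline S)<|\overline S|$. So $s=\min\{|S|,|\overline S|\}$ is at least $1$, and no edge of the cut has capacity $n$. Rounding costs each edge of the cut less than $1/m$. Hence
$$2w(S,\overline S)/\alpha\le c(S,\overline S)+1<s+1\le2s. \qquad □$$

### 3.3 Running time

The algorithm plays at most $k\lceil C\log_2 n\rceil=O(\log^2 n)$ rounds, each with at most one max-flow computation. Every network has $n+2$ vertices and $O(m+n)$ arcs. After multiplication by $mn$, its capacities are integers no larger than $mn^2$. Any max-flow algorithm may be used, and the following one gives the stated time.

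**THEOREM 3.5 (van den Brand et al. [5]).** *In a directed graph with $n$ vertices, $m$ arcs and polynomially bounded integer capacities, an exact maximum flow can be computed with high probability in time $\tilde O(m+n^{3/2})$.*

We check each answer in linear time, by testing feasibility and searching the residual graph, and repeat the call if it fails. The search also yields a minimum cut. Section 3.1 makes no assumption about which maximum flow is returned, so the solver's own random choices do no harm.

Step 3 needs only the ends and weights of the $O(m+n)$ flow paths. As in [11], dynamic trees [17] list these in $\tilde O(m+n)$ time. The walks $W_v$ are never computed, and $H_0$ has only $nk$ edges. The total time is thus $\tilde O(m+n^{3/2})$ with high probability. To make the bound hold always, impose it as a time limit and assert $(*)$ if the limit is reached; increasing the constants absorbs the extra error. This completes the proofs of Theorems 2.1 and 2.2.

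In [11] this time bound comes from cut sparsification [4] followed by the Goldberg–Rao algorithm [8]. That route is available here too, and embeds the expander in the sparsifier. We use Theorem 3.5 so that the embedding is in $G$ itself.

## 4. AN EXPLICIT EMBEDDING

Some applications use the embedding itself. We show that the flows of sufficiently many tournaments already embed an expander. This section is not needed for Theorem 2.1.

**THEOREM 4.1.** *There is a randomized algorithm that takes $G$ and $\alpha>0$, makes $O(\log^3 n)$ max-flow computations, runs in time $\tilde O(m+n^{3/2})$, and with high probability returns*

- *a cut with $\phi(S)<\alpha$, or*
- *a graph $H$ on $V$ with $\phi(H)\ge1/8$, together with flows whose path decompositions embed $H$ in $G$ with congestion $2k/\alpha$.*

### 4.1 The algorithm

The *record* of a tournament, finished or not, is the graph $D$ with an edge of weight $f_p$ between the ends of each flow path $p$ of each round. By (F1) its degrees are at most $k$. By (F2) the computed flows embed it with congestion $2k/\alpha$.

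Run $N=\lceil200(2k+1)(C+1)\ln n\rceil$ independent tournaments. If any finds a cut, return it. Otherwise return the average $H$ of their records, with all the flows scaled by $1/N$.

We use the matrix Chernoff bound [19, Theorem 1.1] in the following form. Take $N$ independent positive semidefinite $n\times n$ matrices, each with mean $I$ and norm at most $R$, and let $0<\varepsilon<1$. Then the least eigenvalue of their average is at least $1-\varepsilon$, except with probability at most $n\exp(-\varepsilon^2N/(2R))$.

**PROOF OF THEOREM 4.1.** The congestion bound is immediate, and the $Nk=O(\log^3 n)$ rounds are implemented as in Section 3.3. If a tournament finishes with probability less than $1/2$, a cut is found with high probability. So assume that it finishes with probability at least $1/2$.

Fix a nonempty $S$ with $|S|\le n/2$, and mark the paths with exactly one end in $S$. Then $Y$ in Lemma 3.1 is the weight $D(S,\overline S)$ of this cut in the record. If the tournament finishes with label $r$, every vertex across the cut from $r$ has a marked piece in its walk, so $X\ge|S|$. Therefore
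$$\mathbb E[D(S,\overline S)]\ge|S|/4 .$$

Let $Z_i$ be $I$ plus the Laplacian of the $i$-th record, and let $Z=\mathbb E[Z_i]$. Since $I\preceq Z_i\preceq(2k+1)I$, the matrices $Z^{-1/2}Z_iZ^{-1/2}$ have mean $I$ and norm at most $2k+1$. Taking $\varepsilon=1/10$, we get $\frac1N\sum_iZ_i\succeq\frac9{10}Z$ with probability at least $1-n^{-C}$. On this event, evaluating both quadratic forms at the indicator vector of any $S$ with $|S|\le n/2$ gives
$$|S|+H(S,\overline S)\ \ge\ \frac9{10}\Big(|S|+\frac{|S|}4\Big)=\frac98|S| .$$
Hence $\phi(H)\ge1/8$. □

## 5. CONCLUSIONS

The theorem of Khandekar, Rao and Vazirani follows from one observation: when the two ends of a flow path are equally likely to copy each other, copying preserves the expected load of the earlier routes.

The same observation proves the approximate max-flow min-cut theorem of Leighton and Rao [13] for uniform demands. Take $\alpha=\phi(G)>0$. By Lemma 3.4 every tournament finishes, so Lemma 3.2 embeds the complete graph with weights $1/n$ with congestion $O((\log n)/\phi(G))$. This derivation needs neither multicommodity duality nor region growing.

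We have not treated the balanced separator extension of [11]. We also leave open whether the average of the records of only $O(\log n)$ tournaments is already an expander, which would reduce the number of flows in Theorem 4.1 to $O(\log^2 n)$.
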